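# A Short Proof of the Oracle Inequality for Online Cross-Validation

Claude

*Autonomous unpublished manuscript*

## Abstract

The online cross-validation selector chooses, from a library of $K$ algorithms, the one whose one-step-ahead predictions have incurred the least loss. Benkeser, Lendle, Ju and van der Laan showed that it performs nearly as well as an oracle that knows the conditional risks, even when the data are dependent. We give a short, self-contained proof of their oracle inequality. We attach a mean-one product to each ordered pair of algorithms, sum the products, and apply Jensen's inequality. No concentration theorem, truncation, stratification or integration of tail bounds is needed. The proof uses two of the original four assumptions and gives a remainder of order $\log K/n$ at every sample size. We also correct the order notation in the last clause of the original theorem, and show that the same argument covers non-quadratic losses and cross-validation over several orderings of the data.

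## 1 Introduction

When data arrive in a stream, it is natural to run several prediction algorithms side by side and trust the one with the best record. For example, an agency that forecasts weekly case counts can score each of its models as soon as a new count is reported. An oracle inequality justifies this practice by showing that the model with the best record is almost as good as the model with the smallest true risk.

For independent and identically distributed (i.i.d.) data, such inequalities are the foundation of super learning (van der Laan and Dudoit, 2003; van der Vaart et al., 2006). Benkeser et al. (2016, Theorem 1) extended them to dependent data. A difficulty in that setting is that the true risk of each algorithm is itself a random quantity that accumulates with the data. They handled this by assuming that the risk stays comparable to its expectation. Ecoto et al. (2021) removed that assumption by a stratification argument, at the cost of an iterated logarithm in the remainder. Both proofs rest on a concentration theorem for martingales.

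In this work, we prove the inequality directly, in three displayed formulas. The random risks stay inside an exponential throughout, so they never have to be replaced by deterministic quantities. The resulting bound implies the original one and needs fewer assumptions. The original theorem also has a closing clause about very accurate libraries, which is false if read literally. We give counterexamples, prove a corrected clause, and determine exactly when the printed one holds.

Section 2 sets up the problem and Section 3 reviews earlier arguments. Section 4 describes the selector and our results, and Section 5 offers some closing remarks. The formal statements and assumptions are in Sections A and B of the Appendix. Section C contains the entire proof of the main theorem, and Sections D and E treat the extensions.

## 2 Formulation of the problem

### 2.1 Statistical model

We observe $O(1),\dots,O(n)$ in order. Given the past, $O(t)$ has distribution $\bar P_{0,Z(t)}$, where $Z(t)$ is a summary of $O(1),\dots,O(t-1)$. We write $E_0$ for expectation under the true law and $E_{0,t}$ for conditional expectation given $O(1),\dots,O(t-1)$. We also write $\bar P_{0,z}f=\int f(z,o)\,d\bar P_{0,z}(o)$.

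### 2.2 Target parameter and loss function

The target $\psi_0$ lies in a parameter space $\mathbf\Psi$. We are given a loss function $L(\psi)(z,o)$ such that $\psi_0$ minimizes $\bar P_{0,z}L(\psi)$ over $\mathbf\Psi$ for every $z$. Squared error for a conditional mean is the standard example. The excess loss
$$L^0(\psi)=L(\psi)-L(\psi_0)$$
therefore has nonnegative conditional mean.

## 3 Earlier arguments

Benkeser et al. (2016) split the error into two shifted martingales, one for the selected algorithm and one for the oracle. They truncate each to make its shift deterministic, verify the conditions of a martingale tail inequality of van Handel, take a union bound, and integrate the tails.

The closest later work we know of is Ecoto et al. (2021), who combine the Fan–Grama–Liu martingale inequality with a stratification inspired by Cesa-Bianchi and Gentile (2008). In the present setting, their Corollary 2 gives a remainder of order $\log(K\log n)/n$. They also treat batches of dependent observations and weaker variance bounds, which we do not consider.

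The ingredients of our proof are classical. Multiplying conditional exponential moment bounds over time is the method of Freedman (1975). Zhang (2005) and Beygelzimer et al. (2011, Theorem 1) use it with a random compensating term in the exponent. Wintenberger (2017) applies an empirical version to differences of losses in order to compare cumulative conditional risks. Comparing each candidate directly with the best one is familiar from the analysis of hold-out selection (Blanchard and Massart, 2006). The link between variance bounds and exponential moments of the excess loss is studied by van Erven et al. (2015).

One could already shorten the earlier proofs by applying a tail bound like that of Beygelzimer et al. to each of the two martingales, followed by a union bound and integration. Our contribution is an arrangement that makes these steps unnecessary too. The complete proof of the oracle inequality is about as long as the proof of such a tail bound alone.

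## 4 Online super learner

### 4.1 Cross-validation selector and oracle selector

Let $\hat\Psi_1,\dots,\hat\Psi_K$ be candidate estimators, where $K=K(n)$ may depend on $n$. Let $\hat\Psi_{k,t-1}\in\mathbf\Psi$ be the $k$-th candidate trained on the observations before time $t$. A fixed number $n_\ell$ of observations is reserved for initialization. All sums and products over $t$ run from $n_\ell+1$ to $n$, and we keep the normalization $N=n-n_\ell+1$ of Benkeser et al. (2016). Define
$$X_{k,t}=L^0(\hat\Psi_{k,t-1})(Z(t),O(t)),\qquad m_{k,t}=E_{0,t}X_{k,t}\ge0,\qquad d_n(k)=\frac1N\sum_t m_{k,t}.$$
Thus $d_n(k)$ is the online loss-based dissimilarity, which they denote by $d_{0n}(\hat\Psi_k,\psi_0)$.

Subtracting $L(\psi_0)$ does not change which candidate has the smallest cumulative loss. The online cross-validation selector and the online oracle selector therefore satisfy
$$k_n\in\arg\min_k\sum_tX_{k,t},\qquad \tilde k_n\in\arg\min_k d_n(k).$$
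Ties may be broken by any measurable rule.

### 4.2 Comparison of the two selectors

Suppose that the excess loss is bounded and that its conditional second moment is at most a constant times its conditional mean. We show that, for every $\delta>0$,
$$d_n(k_n)\le(1+2\delta)\,d_n(\tilde k_n)+Z_n,$$
where $Z_n$ is nonnegative and has expectation at most a constant times $\log K/N$.

The proof can be read as a betting argument. For each ordered pair $(j,k)$, a gambler starts with one unit and repeatedly places a fair bet that $k$ will incur less loss than $j$. If $k$ finishes ahead although its true risk is much larger, the gambler's wealth is exponential in the gap. The combined wealth of all the gamblers has expectation $K^2$, so large gaps are rare. This covers the random pair $(\tilde k_n,k_n)$ along with all the others.

It follows that the two selectors are asymptotically equivalent whenever $\log K/\{Nd_n(\tilde k_n)\}\to0$ in probability. Indeed, Markov's inequality then gives $1\le d_n(k_n)/d_n(\tilde k_n)\le1+2\delta+o_P(1)$ for every $\delta>0$.

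## 5 Discussion

The proof uses the statistical model only through the two bounds in (4) below. In particular, stationarity plays no role beyond giving meaning to $\psi_0$. The oracle inequality holds for any adapted sequence of excess losses satisfying those bounds, which agrees with the expectation expressed by Benkeser et al. (2016, Section 7).

Our results concern exact minimization over a finite library. They apply to a finite grid of ensemble weights, but we make no claim about weights computed by stochastic gradient descent.

## References

D. Benkeser, S. D. Lendle, C. Ju, and M. J. van der Laan. Online cross-validation-based ensemble learning. *U.C. Berkeley Division of Biostatistics Working Paper Series*, Paper 355, 2016.

A. Beygelzimer, J. Langford, L. Li, L. Reyzin, and R. E. Schapire. Contextual bandit algorithms with supervised learning guarantees. In *Proceedings of AISTATS*, 2011. arXiv:1002.4058.

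G. Blanchard and P. Massart. Discussion: Local Rademacher complexities and oracle inequalities in risk minimization. *Annals of Statistics*, 34(6):2664–2671, 2006.

N. Cesa-Bianchi and C. Gentile. Improved risk tail bounds for on-line algorithms. *IEEE Transactions on Information Theory*, 54(1):386–390, 2008.

G. Ecoto, A. F. Bibaut, and A. Chambaz. One-step ahead sequential Super Learning from short times series of many slightly dependent data, and anticipating the cost of natural disasters. arXiv:2107.13291, 2021.

D. A. Freedman. On tail probabilities for martingales. *Annals of Probability*, 3(1):100–118, 1975.

M. J. van der Laan and S. Dudoit. Unified cross-validation methodology for selection among estimators and a general cross-validated adaptive epsilon-net estimator: Finite sample oracle inequalities and examples. Technical report, Division of Biostatistics, University of California, Berkeley, 2003.

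A. W. van der Vaart, S. Dudoit, and M. J. van der Laan. Oracle inequalities for multi-fold cross validation. *Statistics and Decisions*, 24(3):351–371, 2006.

T. van Erven, P. D. Grünwald, N. A. Mehta, M. D. Reid, and R. C. Williamson. Fast rates in statistical and online learning. *Journal of Machine Learning Research*, 16:1793–1861, 2015.

O. Wintenberger. Optimal learning with Bernstein Online Aggregation. *Machine Learning*, 106(1):119–141, 2017. arXiv:1404.1356.

T. Zhang. Data dependent concentration bounds for sequential prediction algorithms. In *Proceedings of COLT*, 2005.

# Appendix

## A Oracle inequalities

The assumptions named below are listed in Section B. The main theorem concerns losses with a quadratic dissimilarity.

**Theorem 1.** *Assume **A1** and **A2**.*

*(a) Let $\delta>0$ and $C=2(1+\delta)\max\{M_1,(1+\delta)M_2/\delta\}$. For every $n>n_\ell$, there is a random variable $Z_n\ge0$ such that*
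$$d_n(k_n)\le(1+2\delta)\,d_n(\tilde k_n)+Z_n,\qquad E_0Z_n\le\frac{2C\log K}{N}.\tag{1}$$
*Moreover, $E_0\exp(NZ_n/C)\le K^2$.*

*(b) Let $M_{3n}\to\infty$ and suppose that **A4** fails, so that $nM_{3n}^{-3}\min_kE_0d_n(k)$ is bounded along some subsequence. Along every such subsequence, which may be the whole sequence,*
$$d_n(k_n)=O_P(n^{-1}M_{3n}^3)+o_P(n^{-1}M_{3n}^2\{1+\log K\}).\tag{2}$$
*Along the same subsequence,*
$$d_n(k_n)=o_P(n^{-1}M_{3n}^3)+o_P(n^{-1}M_{3n}^2\{1+\log K\})\tag{3}$$
*holds once $M_{3n}$ is replaced by any $M'_{3n}$ with $M'_{3n}/M_{3n}\to\infty$. For $M_{3n}$ itself, (3) holds if and only if it holds with $\tilde k_n$ in place of $k_n$.*

Theorem 1 of Benkeser et al. (2016) assumes A1–A4. It has remainder $Z_{n1}+Z_{n2}$, where $Z_{n2}=0$ with probability tending to one and, for large $n$,
$$E_0Z_{n1}\le C(\delta,M_1,M_2)\,\frac{M_{3n}^2(1+\log K)}{n}.$$
This follows from part (a) with $Z_{n1}=Z_n$, $Z_{n2}=0$ and $C(\delta,M_1,M_2)=4C$, because $N\ge n/2$ and $M_{3n}\ge1$ for large $n$. Their closing clause asserts (3) when A4 fails. Section B shows why the qualifications in part (b) are necessary.

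For general bounded losses, we recover their Theorem 2 with an explicit constant.

**Theorem 2.** *Under **A1**, for every $n>n_\ell$,*
$$E_0d_n(k_n)\le E_0d_n(\tilde k_n)+6M_1\left(\frac{\log K}{N}\right)^{1/2}.$$

## B Assumptions and Discussion

We use the following two assumptions, in which $M_1$ and $M_2$ are positive constants.

**A1.** Almost surely, $|L^0(\psi)(Z(t),O(t))|\le M_1$ for all $\psi\in\mathbf\Psi$ and all $t$.

**A2.** Almost surely, $\bar P_{0,Z(t)}\{L^0(\psi)\}^2\le M_2\,\bar P_{0,Z(t)}L^0(\psi)$ for all $\psi\in\mathbf\Psi$ and all $t$.

Since $\hat\Psi_{k,t-1}$ is determined by the past, they imply
$$|X_{k,t}|\le M_1,\qquad E_{0,t}X_{k,t}^2\le M_2\,m_{k,t}.\tag{4}$$

The original theorem makes two further assumptions, which we record only for comparison.

**A3.** For some sequence $M_{3n}$ increasing slowly to infinity, the ratio of the dissimilarity to its expectation lies in $(1/M_{3n},M_{3n})$ with probability tending to one, for both $k_n$ and $\tilde k_n$.

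**A4.** $nM_{3n}^{-3}\min_kE_0d_n(k)\to\infty$.

Enlarging $M_{3n}$ preserves both A3 and the failure of A4. Part (b) thus gives the printed conclusion (3), along the relevant subsequence, for every admissible sequence growing even marginally faster than a given one.

For a prescribed sequence, however, (3) can be false. Let the $O(t)$ be i.i.d. uniform on $\{-1,1\}$, and take $\mathbf\Psi=[-1,1]$ with squared-error loss. Then $\psi_0=0$, and $L^0(\psi)=\psi^2-2\psi O$ has mean $\psi^2$ and second moment $\psi^4+4\psi^2$. Hence A1 and A2 hold with $M_1=3$ and $M_2=5$. Take $n_\ell=1$, $M_{3n}=\log n$, and a single candidate with deterministic predictions. In both cases below, $d_n(1)$ is positive and nonrandom, so A3 holds.

- If the prediction at time $t$ is $(\log t)/\sqrt t$, then $d_n(1)\sim(\log n)^3/(3n)$. Both A4 and (3) fail. The $O_P$ in (2) therefore cannot be replaced by $o_P$.
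- Alternatively, predict $1$ until $d_n(1)\ge1/2$, then predict $0$ until $nd_n(1)\le(\log n)^3$, and repeat, with every block nonempty. Each block is finite. Now A4 fails, yet $d_n(1)\ge1/2$ infinitely often. The restriction to a subsequence therefore cannot be dropped.

## C Proof of Theorem 1

**Part (a).** Put $\lambda=(1+\delta)/C$, so that $2\lambda M_1\le1$ and $2\lambda^2M_2\le\delta/C$. Fix candidates $j$ and $k$, and let $U_t=\lambda(X_{j,t}-X_{k,t})$. Then $|U_t|\le1$. Using $\log x\le x-1$ and $e^u\le1+u+u^2$ for $|u|\le1$, followed by $(a-b)^2\le2a^2+2b^2$ and (4), we get
$$
\begin{aligned}
\log E_{0,t}e^{U_t}&\le E_{0,t}U_t+E_{0,t}U_t^2\\
&\le\lambda(m_{j,t}-m_{k,t})+2\lambda^2M_2(m_{j,t}+m_{k,t})\;\le\;\frac{(1+2\delta)m_{j,t}-m_{k,t}}{C}.
\end{aligned}\tag{5}
$$

Let $W_{jk}=\prod_t\big(e^{U_t}/E_{0,t}e^{U_t}\big)$. Each factor has conditional mean one given the past, so $E_0W_{jk}=1$. Also $W_{kk}=1$. Summing (5) over $t$ gives
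$$\log W_{jk}\ge\lambda\sum_t(X_{j,t}-X_{k,t})+\frac NC\big\{d_n(k)-(1+2\delta)d_n(j)\big\}.\tag{6}$$

Almost surely, (6) holds for all $K^2$ pairs at once, and hence for $(j,k)=(\tilde k_n,k_n)$. For that pair, the sum in (6) is nonnegative by the definition of $k_n$. Set $Z_n=\max\{0,\ d_n(k_n)-(1+2\delta)d_n(\tilde k_n)\}$. Then
$$\exp(NZ_n/C)\le\max\{1,W_{\tilde k_nk_n}\}\le\sum_{j,k}W_{jk}.\tag{7}$$
The right side has expectation $K^2$, and Jensen's inequality gives $NE_0Z_n/C\le2\log K$. This proves part (a).

**Part (b).** Taking $\delta=1/2$ in (1) gives
$$d_n(\tilde k_n)\le d_n(k_n)\le2d_n(\tilde k_n)+Z_n.$$
By Markov's inequality and $M_{3n}\to\infty$, we have $Z_n=o_P(n^{-1}M_{3n}^2\{1+\log K\})$. This proves the final equivalence. Since $E_0d_n(\tilde k_n)\le\min_kE_0d_n(k)$, Markov's inequality also gives $d_n(\tilde k_n)=O_P(n^{-1}M_{3n}^3)$ along the subsequence. This proves (2), which implies (3) for $M'_{3n}$. □

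## D Proof of Theorem 2

The claim is immediate if $K=1$. It is also immediate if $\log K>N$, because $0\le d_n(k)\le M_1$. Otherwise, define $U_t$ and $W_{jk}$ as in Section C, but with $\lambda=(\log K/N)^{1/2}/(2M_1)$. Then $U_t^2\le\log K/N\le1$, and the first inequality in (5) gives
$$\log E_{0,t}e^{U_t}\le\lambda(m_{j,t}-m_{k,t})+\frac{\log K}{N}.$$
Summing over $t$ and evaluating at $(j,k)=(\tilde k_n,k_n)$ as before, we obtain
$$\lambda N\{d_n(k_n)-d_n(\tilde k_n)\}\le\log K+\log\sum_{j,k}W_{jk}.$$
By Jensen's inequality, the right side has expectation at most $3\log K$. Dividing by $\lambda N$ completes the proof. □

## E Cross-validation over several orderings of i.i.d. observations

For i.i.d. data, Benkeser et al. (2016, Theorem 4) also consider $V$ fixed permutations of the sample. Let $X^v_{k,t}$ and $d^v_n(k)$ be the quantities of Section 4.1 computed in the $v$-th ordering. Now $k_n$ minimizes $V^{-1}\sum_v\sum_tX^v_{k,t}$, and $\tilde k_n$ minimizes $d_n(k)=V^{-1}\sum_vd^v_n(k)$.

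**Theorem 3.** *For i.i.d. observations satisfying **A1** and **A2**, Theorem 1 holds for these selectors, with the same constant $C$ for every $V$.*

**Proof.** Each reordered sample is i.i.d. Section C therefore supplies, for each $v$, variables $W^v_{jk}$ that have mean one, equal one when $j=k$, and satisfy (6) in that ordering. Their average $W_{jk}=V^{-1}\sum_vW^v_{jk}$ retains the first two properties. By concavity of the logarithm, it also satisfies (6) with the right side averaged over $v$. Inequality (7) and the rest of the proof follow unchanged. □
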